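\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A parity argument for dense ASMs]{A parity argument for imprecise copulas of dense alternating sign matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper, we give a short proof of the theorem of Ko\v{s}ir, Perrone and Stopar that a discrete imprecise copula is coherent if both of its bounds correspond to dense alternating sign matrices. We raise the lower bound at two corners of each negative cell, once on the even rows of the grid only and once on the odd rows only. This gives two copulas between the bounds whose minimum is the lower bound. The proof needs no classification of dense matrices and uses only that adjacent entries have a nonnegative sum. With point corrections replaced by pyramids, the same construction reproves their theorem that the MW-extension of the dense matrix $F_n^k$ and the WM-extension of $F_n^{k-1}$ form a self-dual imprecise copula for $3\le k\le n-1$. It also shows that this full-domain pair is coherent.
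\end{abstract}

\maketitle

\section{Introduction}

In imprecise probability \cite{Walley}, a distribution that is only partly known is described by lower and upper bounds. For the dependence between two random variables, such bounds are provided by an \emph{imprecise copula} \cite{MMPV}, a pair $(P,Q)$ of quasi-copulas linked by four rectangle inequalities. The pair \emph{avoids sure loss} if some copula lies between $P$ and $Q$. It is \emph{coherent} if $P$ and $Q$ are the point-wise infimum and supremum of the copulas between them. Dibala et al.\ \cite{DSMK} expressed the four inequalities through \emph{defects}, which measure the negative mass of a quasi-copula. Omladi\v{c} and Stopar \cite{OS} proved that these inequalities do not guarantee the avoidance of sure loss.

On a finite uniform grid, quasi-copulas of minimal range correspond to alternating sign matrices (ASMs). Ko\v{s}ir and Perrone \cite{KP} described the structure of \emph{dense} ASMs in terms of the matrices $F_n^k$ of Brualdi and Schroeder \cite{BS}. They also proved that the pairs $(F_n^k,F_n^{k-1})$, $3\le k\le n-1$, give coherent and self-dual discrete imprecise copulas. Building on this work, Ko\v{s}ir, Perrone and Stopar \cite[Thm.~4.1]{KPS} showed that every discrete imprecise copula whose two bounds correspond to dense ASMs is coherent. Their proof uses the block decomposition of a dense ASM, the defects of $F_n^k$, and the coherence of the pairs above, quoted there as \cite[Thms.~4.4, 4.8 and 4.10]{KP}. The blocks are then joined by a patchwork argument.

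Our objective is a direct proof of this theorem that needs none of these four steps. It rests on the following observation: exactly two corners of each grid cell lie on an even row, and they enter the volume of the cell with opposite signs. The same holds for odd rows. Hence a correction supported on rows of one parity can be checked by a single inequality, which is \eqref{eq:key} below. The argument applies to all discrete quasi-copulas in which any two adjacent cells have nonnegative total mass, whether or not they are of minimal range.

The second principal result of Ko\v{s}ir, Perrone and Stopar \cite[Thm.~6.4]{KPS} extends the pairs $(F_n^k,F_n^{k-1})$, $3\le k\le n-1$, to self-dual imprecise copulas on the full domain. It is obtained there by locating the rectangles of least volume \cite[Props.~5.7 and 5.8]{KPS} and computing the defect case by case \cite[Thm.~6.2]{KPS}. Our two copulas bound the volumes of all rectangles at once, so that only one volume has to be computed. They also show that the extended pairs are coherent.

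All proofs below start from the definitions, but several ideas come from earlier work. Correcting a quasi-copula by a defect is due to \cite{DSMK}; our correction is their main defect, restricted to single cells and to every other row. The two extensions, the reflection that relates them, and the pyramidal shape of their defects are from \cite{KPS}. For the discrete pairs $(F_n^k,F_n^{k-1})$, the existence of copulas attaining the bounds is due to \cite{KP}, and we claim no novelty for the particular copulas obtained in that case.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:coherent} contains the proof of the coherence theorem, and Section~\ref{sec:ext} treats the extensions to the full domain. We close with a few remarks.

\section{Preliminaries}\label{sec:prelim}

We write $a^+=\max\{a,0\}$, $a^-=\max\{-a,0\}$ and $L_n=\{0,1,\ldots,n\}$. Functions are defined either on $L_n^2$ (the discrete setting) or on $[0,n]^2$ (the full domain). Dividing arguments and values by $n$ gives the usual normalization. As for matrices, the first coordinate indicates the row.

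Let $R=[x,x']\times[y,y']$ be a possibly degenerate rectangle with vertices in the domain. We call $(x,y)$ and $(x',y')$ its \emph{main corners}, and $(x,y')$ and $(x',y)$ its \emph{opposite corners}. Its volume with respect to a function $F$ is
$$V_F(R)=F(x,y)+F(x',y')-F(x,y')-F(x',y).$$
Volumes are additive under subdivision. Consider the boundary conditions
\begin{equation}\label{eq:boundary}
F(x,0)=F(0,y)=0,\qquad F(x,n)=x,\qquad F(n,y)=y.
\end{equation}
A function satisfying \eqref{eq:boundary} is a \emph{copula} if all rectangles have nonnegative volume. It is a \emph{quasi-copula} if this holds for the rectangles with a side on the boundary of $[0,n]^2$.

\begin{definition}
A pair $(P,Q)$ of $[0,n]$-valued functions satisfying \eqref{eq:boundary} is an \emph{imprecise copula} if, for every rectangle $R$,
\begin{equation}\label{eq:IC}
\begin{aligned}
Q(z)-P(z)&\ge -V_P(R)&&\text{at both main corners $z$ of $R$},\\
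Q(z)-P(z)&\ge -V_Q(R)&&\text{at both opposite corners $z$ of $R$}.
\end{aligned}
\end{equation}
Let $\C(P,Q)$ be the set of copulas $C$ with $P\le C\le Q$. The pair \emph{avoids sure loss} if this set is nonempty. It is \emph{coherent} if, in addition, $P$ and $Q$ are the point-wise infimum and supremum of this set.
\end{definition}

Conditions \eqref{eq:IC} are the four inequalities (IC2) of \cite{KPS} with the terms regrouped. Applied to degenerate rectangles, they give $P\le Q$.

The squares $R_{ij}=[i-1,i]\times[j-1,j]$, $1\le i,j\le n$, are called \emph{cells}. Two cells, or the corresponding entries of a matrix, are \emph{adjacent} if the cells share a side. A discrete quasi-copula $P$ corresponds to the matrix $A$ with entries $a_{ij}=V_P(R_{ij})$. Then $P(r,s)=\sum_{i\le r,\,j\le s}a_{ij}$, and we write $P=\Sigma(A)$. This function is denoted by $Q(A)$ in \cite{KPS}.

An \emph{ASM} is a square matrix in which the nonzero entries of each row and each column read $1,-1,\ldots,-1,1$, a single $1$ being allowed. It is \emph{dense} if these entries occupy consecutive positions in each row and each column. In a dense ASM, all four entries adjacent to a $-1$ are equal to $1$. Therefore,
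\begin{equation}\label{eq:D}
a_{ij}+a_{kl}\ge0\quad\text{whenever $R_{ij}$ and $R_{kl}$ are adjacent.}\tag{D}
\end{equation}

Finally, we use the reflection $F^\sigma(x,y)=x-F(x,n-y)$. It is an order-reversing involution that preserves \eqref{eq:boundary}. The $F^\sigma$-volume of a rectangle equals the $F$-volume of its mirror image under $(x,y)\mapsto(x,n-y)$, and mirroring exchanges main and opposite corners. Thus $\sigma$ maps copulas to copulas, and $(Q^\sigma,P^\sigma)$ is an imprecise copula whenever $(P,Q)$ is. Moreover, $\Sigma(A)^\sigma=\Sigma(A^\sigma)$, where $A^\sigma$ has the columns of $A$ in reverse order. Both density and \eqref{eq:D} pass from $A$ to $A^\sigma$.

\section{Discrete imprecise copulas with dense bounds are coherent}\label{sec:coherent}

The last assertion of the following theorem is \cite[Thm.~4.1]{KPS}.

\begin{theorem}\label{thm:main}
Suppose that discrete quasi-copulas $P=\Sigma(A)$ and $Q=\Sigma(B)$ form an imprecise copula $(P,Q)$. If $A$ satisfies \eqref{eq:D}, then $P$ is the minimum of two copulas in $\C(P,Q)$. If $B$ satisfies \eqref{eq:D}, then $Q$ is the maximum of two copulas in $\C(P,Q)$. In particular, if $A$ and $B$ are dense ASMs, then $(P,Q)$ is coherent and avoids sure loss.
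\end{theorem}

\begin{proof}
Assume that $A$ satisfies \eqref{eq:D}. For $(r,s)\in L_n^2$ put
$$g(r,s)=\max\{0,\,-a_{rs},\,-a_{r+1,s+1}\},$$
where entries outside the matrix are read as $0$. The two entries in this formula belong to the cells that have $(r,s)$ as a main corner. Hence $0\le g\le Q-P$ by \eqref{eq:IC}. Also, $g$ vanishes on the boundary, since the cells along the boundary have nonnegative $P$-volume. For every cell $R_{ij}$ we have
\begin{equation}\label{eq:corners}
g\ge a_{ij}^-\ \text{ at its main corners},\qquad g\le a_{ij}^+\ \text{ at its opposite corners}.
\end{equation}
The first inequality holds by definition. For the second, note that if an opposite corner of $R_{ij}$ is a main corner of $R_{kl}$, then the two cells are adjacent, so $-a_{kl}\le a_{ij}$ by \eqref{eq:D}.

For $\eps\in\{0,1\}$ define
$$C_\eps(r,s)=\begin{cases}P(r,s)+g(r,s),&\text{if } r\equiv\eps\pmod 2,\\ P(r,s),&\text{otherwise}.\end{cases}$$
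These functions satisfy \eqref{eq:boundary}, lie between $P$ and $Q$, and have minimum $P$. Each cell $R_{ij}$ has exactly one main corner $p$ and one opposite corner $q$ on a row of parity $\eps$. By \eqref{eq:corners},
\begin{equation}\label{eq:key}
V_{C_\eps}(R_{ij})=a_{ij}+g(p)-g(q)\ge a_{ij}+a_{ij}^--a_{ij}^+=0.
\end{equation}
So $C_0$ and $C_1$ are copulas, which proves the assertion about $P$. The assertion about $Q$ follows by applying it to $(Q^\sigma,P^\sigma)$ and reflecting back.
\end{proof}

If $A$ is a dense ASM, then $C_0$ and $C_1$ take integer values, so they correspond to permutation matrices. The next example shows the construction in such a case.

\begin{example}
Consider the following dense ASM and its function $g$, listed for $1\le r,s\le5$:
$$A=\begin{pmatrix}
0&0&1&0&0\\ 0&1&-1&1&0\\ 1&-1&1&-1&1\\ 0&1&-1&1&0\\ 0&0&1&0&0
\end{pmatrix},\qquad
g=\begin{pmatrix}
0&1&0&0&0\\ 1&0&1&0&0\\ 0&1&0&1&0\\ 0&0&1&0&0\\ 0&0&0&0&0
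\end{pmatrix}.$$
Adding the even rows, respectively the odd rows, of $g$ to $\Sigma(A)$ gives
$$C_0=\begin{pmatrix}
0&0&1&1&1\\ \mathbf{1}&1&\mathbf{2}&2&2\\ 1&1&2&2&3\\ 1&2&\mathbf{3}&3&4\\ 1&2&3&4&5
\end{pmatrix},\qquad
C_1=\begin{pmatrix}
0&\mathbf{1}&1&1&1\\ 0&1&1&2&2\\ 1&\mathbf{2}&2&\mathbf{3}&3\\ 1&2&2&3&4\\ 1&2&3&4&5
\end{pmatrix},$$
with the raised values in bold. These are the copulas of the permutations $31524$ and $24153$.
\end{example}

\section{Extensions to the full domain and self-duality}\label{sec:ext}

We first recall the notions needed in this section. The \emph{main defect} $D_M^F(z)$ is the infimum of $V_F(R)$ over the rectangles $R$ that have $z$ as a main corner. The \emph{opposite defect} $D_O^F(z)$ is defined in the same way with opposite corners. Both are nonpositive, since degenerate rectangles are allowed. Put $F_M=F-D_M^F$ and $F_O=F+D_O^F$. Then \eqref{eq:IC} says precisely that $P_M\le Q$ and $P\le Q_O$. An imprecise copula is \emph{self-dual} if $P_M=Q$ and $Q_O=P$.

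Let $M(u,v)=\min\{u,v\}$ and $W(u,v)=(u+v-1)^+$ on $[0,1]^2$. These functions describe a unit mass spread uniformly over the diagonal and the antidiagonal, respectively. Put $u_i(x)=\min\{1,(x-i+1)^+\}$.

\begin{definition}[{\cite[Defs.~5.1 and 5.2]{KPS}}]
The \emph{MW-extension} of $\Sigma(A)$ to $[0,n]^2$ is
$$\Sigma(A)^{MW}(x,y)=\sum_{i,j=1}^n\big(a_{ij}^+M-a_{ij}^-W\big)\big(u_i(x),u_j(y)\big).$$
The \emph{WM-extension} $\Sigma(A)^{WM}$ is given by the same formula with $M$ and $W$ interchanged.
\end{definition}

Both extensions satisfy \eqref{eq:boundary}. A function satisfying \eqref{eq:boundary} is determined by its volumes, and mirroring exchanges diagonals and antidiagonals of cells. Hence $(\Sigma(A)^{WM})^\sigma=\Sigma(A^\sigma)^{MW}$.

On the full domain, we raise a function near a grid point $p=(r,s)$ by adding the pyramid
$$\pi_p(x,y)=\big(1-|x-r|-|y-s|\big)^+.$$
For $T\subseteq L_n^2$ let $\Pi_T=\sum_{p\in T}\pi_p$. On the cell $R_{ij}$ we use the coordinates $u=x-i+1$ and $v=y-j+1$. We write $F\sim G$ on this cell if $F-G$ is a function of $u$ plus a function of $v$. In that case $F$ and $G$ give the same volume to every rectangle inside the cell.

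\begin{lemma}\label{lem:cell}
Suppose that $A$ is an ASM and that $T\subseteq L_n^2$ contains exactly $\mu$ main corners and $\nu$ opposite corners of $R_{ij}$. Then, on $R_{ij}$,
$$\Sigma(A)^{MW}+\Pi_T\sim(a_{ij}^+-\nu)M+(\mu-a_{ij}^-)W
\qquad\text{and}\qquad
\Sigma(A)^{WM}\sim a_{ij}^+W-a_{ij}^-M.$$
\end{lemma}

\begin{proof}
On $R_{ij}$, each summand of either extension with index other than $(i,j)$ depends on at most one variable. The pyramids at the main corners are $(u+v-1)^+=W$ and $(1-u-v)^+=W+1-u-v$. Those at the opposite corners are $(u-v)^+=u-M$ and $(v-u)^+=v-M$. All other pyramids vanish on the cell.
\end{proof}

For an ASM $A$, let $S(A)$ be the set of main corners of the cells with entry $-1$, and let $S'(A)$ be the set of their opposite corners. The defect formulas in the next theorem are explicit forms of \cite[Thms.~6.2 and 6.3]{KPS}.

\begin{theorem}\label{thm:defect}
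Suppose that $A$ and $B$ are dense ASMs, $P=\Sigma(A)^{MW}$ and $Q=\Sigma(B)^{WM}$. Then
$$P_M=P+\Pi_{S(A)}\qquad\text{and}\qquad Q_O=Q-\Pi_{S'(B)}.$$
Moreover, there are copulas $C_0$ and $C_1$ with $P=\min\{C_0,C_1\}$ and $P_M=\max\{C_0,C_1\}$.
\end{theorem}

\begin{proof}
By reflection, it suffices to prove the assertions about $P$. The function $g$ of Section~\ref{sec:coherent} is now the indicator of $S=S(A)$, a set of interior grid points. It satisfies \eqref{eq:corners}, whose proof used only \eqref{eq:D}. Let $S_\eps$ consist of the points of $S$ on rows of parity $\eps$, and put $C_\eps=P+\Pi_{S_\eps}$. This function satisfies \eqref{eq:boundary}. For $T=S_\eps$, the inequalities \eqref{eq:corners} give $\mu\ge a_{ij}^-$ and $\nu\le a_{ij}^+$ on every cell. So $C_\eps$ is a copula by Lemma~\ref{lem:cell}.

No two points of $S$ are at distance $1$. Otherwise, each of the two cells containing both points would have an opposite corner in $S$. By \eqref{eq:corners}, two adjacent entries would then be equal to $1$, which is impossible in an ASM. Hence at each point at most one of the pyramids $\pi_p$, $p\in S$, is positive, and
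$$\min\{C_0,C_1\}=P,\qquad \max\{C_0,C_1\}=P+\Pi_S.$$

It remains to show that $D_M^P=-\Pi_S$. One inequality is the usual argument that envelopes of copulas form an imprecise copula (cf.\ \cite{MMPV}). Given a rectangle $R$ with main corners $z$ and $z'$, choose $\eps$ with $C_\eps(z')=P(z')$. Since $P\le C_\eps\le P+\Pi_S$, we get
$$0\le V_{C_\eps}(R)\le V_P(R)+\Pi_S(z).$$
Thus $D_M^P(z)\ge-\Pi_S(z)$, with equality if $\Pi_S(z)=0$.

Now let $\Pi_S(z)=\pi_p(z)>0$ with $p\in S$. Move the origin to $p$. After a half-turn if necessary, which preserves main corners and both diagonal directions, the cell $[-1,0]^2$ has entry $-1$. The cells adjacent to it have entry $1$, so $[0,1]^2$ has entry $-c$ with $c\in\{0,1\}$. Write $z=(\alpha,\beta)$, where $|\alpha|+|\beta|<1$. Adding the contributions of the four cells around $p$, we find that $R=[-1,\alpha]\times[-1,\beta]$ has volume
\begin{align*}
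V_P(R)&=-W(1-\alpha^-,1-\beta^-)+M(\alpha^+,1-\beta^-)+M(1-\alpha^-,\beta^+)-c\,W(\alpha^+,\beta^+)\\
&=-(1-\alpha^--\beta^-)+\alpha^++\beta^+=-\pi_p(z).
\end{align*}
So equality holds at $z$ as well.
\end{proof}

We now turn to the dense ASMs $F_n^k$. With $t=i+j$ and $d=i-j$, the $(i,j)$ entry of $F_n^k$ is
\begin{equation}\label{eq:F}
(-1)^{t-k-1}\quad\text{if } k+1\le t\le 2n-k+1\text{ and }|d|\le k-1,
\end{equation}
and it is $0$ otherwise. The self-duality in the following theorem is \cite[Thm.~6.4]{KPS}.

\begin{theorem}\label{thm:dual}
Suppose that $n\ge4$ and $3\le k\le n-1$. Then $P=\Sigma(F_n^k)^{MW}$ and $Q=\Sigma(F_n^{k-1})^{WM}$ form a self-dual imprecise copula $(P,Q)$ on the full domain. This imprecise copula is coherent.
\end{theorem}

\begin{proof}
Write $A=F_n^k$ and $B=F_n^{k-1}$, and let
$$T=\{(r,s)\in L_n^2;\ r+s\equiv k\ (\mathrm{mod}\ 2),\ k\le r+s\le 2n-k,\ |r-s|\le k-2\}.$$
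In the coordinates $(r+s,r-s)$, the main corners of $R_{ij}$ are $(t-2,d)$ and $(t,d)$, and its opposite corners are $(t-1,d\pm1)$. In each line of the following table, the middle condition is equivalent to the left one by \eqref{eq:F}, and to the right one by the definition of $T$.
$$\renewcommand{\arraystretch}{1.2}
\begin{array}{l|lll|l}
\text{entry}&\multicolumn{3}{c|}{\text{position}}&\text{corners in }T\\ \hline
a_{ij}=-1&t-k\text{ even},&k+2\le t\le 2n-k,&|d|\le k-2&\text{both main}\\
b_{ij}=1&t-k\text{ even},&k\le t\le 2n-k+2,&|d|\le k-2&\text{some main}\\
b_{ij}=-1&t-k\text{ odd},&k+1\le t\le 2n-k+1,&|d|\le k-3&\text{both opposite}\\
a_{ij}=1&t-k\text{ odd},&k+1\le t\le 2n-k+1,&|d|\le k-1&\text{some opposite}
\end{array}$$
On $T$, the coordinates $r+s$ and $r-s$ run independently, in steps of $2$, through $n-k+1\ge2$ and $k-1\ge2$ values, respectively. So every point of $T$ has both a diagonal and an antidiagonal neighbor in $T$. The first and third lines of the table therefore give $S(A)=T=S'(B)$.

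In the notation of Lemma~\ref{lem:cell}, the table also gives $\mu=a_{ij}^-+b_{ij}^+$ and $\nu=a_{ij}^++b_{ij}^-$. Hence, on every cell,
$$P+\Pi_T\sim b_{ij}^+W-b_{ij}^-M\sim Q.$$
The functions $P+\Pi_T$ and $Q$ thus have the same volumes. Both satisfy \eqref{eq:boundary}, so they are equal. Theorem~\ref{thm:defect} now yields $P_M=P+\Pi_T=Q$ and $Q_O=Q-\Pi_T=P$. It also provides two copulas with minimum $P$ and maximum $Q$. Therefore, $(P,Q)$ is a self-dual and coherent imprecise copula.
\end{proof}

\section{Conclusion}

Both the coherence theorem and the self-duality theorem of \cite{KPS} follow from correcting a quasi-copula on every other row of the grid. In the discrete setting, density enters only through the linear inequalities \eqref{eq:D}. Consequently, Theorem~\ref{thm:main} also gives coherence of discrete imprecise copulas whose two bounds correspond to convex combinations of dense ASMs. Some hypothesis on the bounds is needed, since an imprecise copula given by two general ASMs may contain no copula \cite[Prop.~7.2]{KPS}.

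The concluding section of \cite{KPS} asks whether an ASM imprecise copula that avoids sure loss contains the copula of a permutation matrix. The proof of Theorem~\ref{thm:main} exhibits such a copula whenever at least one of the two ASMs is dense. It does not decide the general case.

\begin{thebibliography}{9}

\bibitem{BS}
R.~A. Brualdi and M.~W. Schroeder,
\emph{Alternating sign matrices and their Bruhat order},
Discrete Math. \textbf{340} (2017), 1996--2019.

\bibitem{DSMK}
M.~Dibala, S.~Saminger-Platz, R.~Mesiar, and E.~P. Klement,
\emph{Defects and transformations of quasi-copulas},
Kybernetika \textbf{52} (2016), 848--865.

\bibitem{KP}
T.~Ko\v{s}ir and E.~Perrone,
\emph{Discrete imprecise copulas},
Fuzzy Sets and Systems \textbf{504} (2025), 109251.

\bibitem{KPS}
T.~Ko\v{s}ir, E.~Perrone, and N.~Stopar,
\emph{Dense alternating sign matrices and imprecise copulas},
preprint (2026), arXiv:2607.06178.

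\bibitem{MMPV}
I.~Montes, E.~Miranda, R.~Pelessoni, and P.~Vicig,
\emph{Sklar's theorem in an imprecise setting},
Fuzzy Sets and Systems \textbf{278} (2015), 48--66.

\bibitem{OS}
M.~Omladi\v{c} and N.~Stopar,
\emph{Final solution to the problem of relating a true copula to an imprecise copula},
Fuzzy Sets and Systems \textbf{393} (2020), 96--112.

\bibitem{Walley}
P.~Walley,
\emph{Statistical Reasoning with Imprecise Probabilities},
Chapman and Hall, London, 1991.

\end{thebibliography}

\end{document}
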